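# Lower bounds on the cost of implementing pure adaptive search to high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain implementations of Pure Adaptive Search (PAS) use points whose distribution is within $\delta$ of uniform in total variation. We bound from below the worst-case number of oracle calls that any algorithm needs to reach this precision. Let $L=\ln(1/\delta)$. For large dimension $d$ and $C\le L\le \exp(cd^{1/3})$, where $c$ and $C$ are absolute constants, sampling convex bodies of asphericity $2\sqrt d$ requires $\Omega(dL/\ln^3(dL))$ membership or separation calls. The same bound holds for generating the first two iterates of PAS with a linear objective, even if the algorithm may fail half of the time and only its successful runs are judged. For fixed $d\ge2$ and $\delta\to0$, we show that the optimal number of calls is asymptotic to $(d-1)L/(2\ln L)$. This holds for convex bodies of fixed asphericity greater than one, and for any fixed number $K\ge2$ of iterates of PAS on smooth perturbations of $|x|^2$ over the unit ball with known minimizer. In particular, no algorithm with a bounded number of calls can certify that two consecutive iterates on these programs have exactly the distribution of PAS.

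**Key words:** Global optimization, Markov chain sampling, Exact sampling, Complexity, Lower bounds.

## 1. Introduction

Let $S\subset\mathbb R^d$ be a convex body, let $f$ be a continuous convex function on $S$, and consider the program

$$\min_{x\in S} f(x). \tag{P}$$

Pure Adaptive Search (PAS), due to Patel, Smith and Zabinsky [13] and Zabinsky and Smith [17], draws $X_1$ uniformly from $S$, and then $X_{k+1}$ uniformly from $\{x\in S:f(x)<f(X_k)\}$. Reaume, Romeijn and Smith [15] implement it with approximate samplers. They observe that a point within $\delta$ of uniform can be coupled to agree with an exactly uniform point with probability at least $1-\delta$. Their cost for $K$ iterations is $K\cdot\gamma$, where $\gamma$ is the worst-case number of oracle calls needed for one such point.

This leaves two questions. How small can $\gamma$ be, as a function of $d$ and $\delta$? And can the coupling be made effective, so that an implementation *recognizes* a set of runs on which its iterates have exactly the distribution of PAS?

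Upper bounds have received much attention. On rounded bodies, Hit-and-Run mixes in a number of steps polynomial in $d$ and $L=\ln(1/\delta)$ (Lovász and Vempala [9]). For isotropic bodies and warm starts, the dependence on $d$ is now nearly quadratic (Zhang [18], Kook and Vempala [8]). Lower bounds, such as the nearly quadratic bound of Vempala [16] in the membership model and the bounds of Chewi et al. [2] for log-concave densities, concern the dimension and the conditioning. Lower bounds in terms of the precision are known for noisy oracles (see Chen et al. [1]). We know of no earlier lower bound for convex bodies with exact oracles that grows without limit as $\delta\to0$.

The second question concerns *interruptible* sampling in the sense of Fill [5]. The closest result is that of Crank and Fill [3], who use divisibility of polynomials to rule out interruptible sampling from one passively observed trajectory of an unknown Markov chain. With an oracle, a single uniform point can be certified by rejection sampling, and we find that the obstruction begins with the second iterate. A bound on the *expected* running time is a weaker requirement. Under it, Göbel et al. [6] convert very precise samplers on finite spaces into exact ones.

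In this paper we first express the output probabilities of an algorithm as polynomials and bound their growth off the real axis. We then construct convex bodies whose volume, as a polynomial in a hidden parameter, has a complex zero close to the real axis. Together these give the main result: for large $d$ and $C\le L\le\exp(cd^{1/3})$, sampling bodies of asphericity $2\sqrt d$ takes

$$\Omega\!\left(\frac{dL}{\ln^3(dL)}\right)$$

calls in the worst case. So does generating two iterates of PAS on these bodies with failure probability at most $1/2$. Within this range, the bound exceeds $d^2$ once $L$ exceeds a constant multiple of $d\ln^3d$. Finally, for fixed $d\ge2$ and $\delta\to0$, we determine the optimal cost with its leading constant, both for bodies of fixed asphericity and for PAS on smooth perturbations of $|x|^2$. This answers the second question negatively in every dimension $d\ge2$.

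## 2. Approximate and Exact Implementations

### 2.1. ORACLES

Let $B$ be the closed Euclidean unit ball. Let $\mathcal K(d,R)$ be the class of convex bodies with $B\subseteq S\subseteq RB$, which we call the bodies of *asphericity* $R$.

A *membership oracle* decides whether $x\in S$. A *separation oracle* also returns, when $x\notin S$, a halfspace containing $S$ but not $x$. An algorithm must work for every valid choice of these halfspaces. In Section 4 we also allow a *ray oracle*, which returns $\inf\{\lambda\ge0:x+\lambda v\notin S\}$ for given $x$ and $v$. A step of the ball walk costs one membership call, and a step of Hit-and-Run costs two ray calls.

Algorithms may be randomized and adaptive, and may compute without restriction between calls. As in [15], complexity is measured in the worst case: an *$n$-call algorithm*, where $n\ge1$, makes at most $n$ calls on every run.

### 2.2. ERROR AND FAILURE

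DEFINITION 2.1. *Let each instance $I$ of a class have a target distribution $\pi_I$. Suppose that an algorithm returns an output with probability $p_I$, its* success probability*, and reports failure otherwise. The algorithm has* error at most $\delta$ *if, for all instances $I$ and measurable sets $A$,*

$$|\Pr\nolimits_I(\text{output}\in A)-p_I\pi_I(A)|\le\delta p_I .$$

Thus the error is the total variation distance from the target, conditional on success. (The distance in [15] is twice ours, which affects none of the asymptotic bounds.) An algorithm with error zero certifies that its successful runs are exact.

Let $\gamma(d,\delta,R)$ be the least $n$ for which some $n$-call algorithm, using membership and separation calls and never failing, samples the uniform distribution on every $S\in\mathcal K(d,R)$ with error at most $\delta$.

## 3. Output Probabilities as Polynomials

Our instances are indexed by arrays $\sigma\in\{0,1\}^{m\times N}$. Let $\Sigma_k$ be the set of arrays with exactly $k$ ones in every row.

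The first part of the next theorem is the symmetrization of Minsky and Papert [10]. The second adapts the analytic continuation that Nacu and Peres [11] use for coin-tossing algorithms. Its useful feature is that only the *ones* read by the algorithm enter the exponent.

THEOREM 3.1. *Suppose that a randomized algorithm always reads at most $D\le N$ entries of $\sigma$, and let $A$ be an event determined by its output or failure.*

*(i) There is a real polynomial $P$ of degree at most $D$ such that, for $k=0,\dots,N$, the probability of $A$ when $\sigma$ is uniform in $\Sigma_k$ equals $P(k/N)$.*

*(ii) If $N\ge6D^2$ and the algorithm always reads at most $n$ ones, then for complex $t$ with $|t-\frac12|\le\frac14$,*

$$|P(t)|\le\exp\big(1+32n(\operatorname{Im}t)^2\big).$$

*Proof.* Both conclusions are preserved by averaging, so we may fix the random choices. The algorithm is then a decision tree, and we may assume that it reads no entry twice. Consider a leaf at which $u_j$ ones and $v_j$ zeros have been read in row $j$. With $t=k/N$, it is reached with probability

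$$\prod_{j=1}^m\frac{(Nt)_{u_j}\,(N(1-t))_{v_j}}{(N)_{u_j+v_j}}, \tag{1}$$

where $(a)_u=a(a-1)\cdots(a-u+1)$. Summing over the leaves in $A$ proves (i).

For (ii), put $u=\sum u_j$, $v=\sum v_j$ and $q=|1-t|$. Both $|t|$ and $q$ lie in $[\frac14,\frac34]$, so the modulus of (1) is at most

$$\left(\frac{1+4D/N}{1-D/N}\right)^{D}|t|^uq^v\le e\,|t|^uq^v .$$

Running the tree on independent bits shows that the sum of $(1-q)^uq^v$ over all leaves is one. Since $u\le n$ and $|t|\ge1-q$,

$$|P(t)|\le e\left(\frac{|t|}{1-q}\right)^n .$$

Finally,

$$|t|^2-(1-q)^2=2\big(q-\operatorname{Re}(1-t)\big)=\frac{2(\operatorname{Im}t)^2}{q+\operatorname{Re}(1-t)}\le4(\operatorname{Im}t)^2 .$$

Hence $|t|^2/(1-q)^2\le1+64(\operatorname{Im}t)^2$, which gives (ii). □

We also need a standard interpolation estimate.

THEOREM 3.2. *Let $J\ge1$, and let $z,z_0,\dots,z_J\in\mathbb C$ satisfy $|z-z_j|\le r$ and $|z_j-z_l|\ge a|j-l|$ for all $j,l$, where $a>0$. Then every polynomial $G$ of degree at most $J$ satisfies*

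$$|G(z)|\le\left(\frac{2er}{aJ}\right)^J\max_j|G(z_j)| .$$

*Proof.* At $z$, the $j$-th Lagrange basis polynomial has modulus at most $(r/a)^J/(j!\,(J-j)!)$. These bounds sum to $(2r/a)^J/J!$, and $J!\ge(J/e)^J$. □

## 4. Complexity of Pure Adaptive Search in High Dimensions

Throughout this section, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. Given $d$ and a budget $n$, put

$$b=\lceil\log_2(64d^3n^2)\rceil,\qquad N=2^b,\qquad m=\lfloor(d-1)/b\rfloor,\qquad \eta=b\sqrt{\kappa/m}.$$

Here $\kappa\in(0,1)$ is a small absolute constant, to be fixed in Theorem 4.3. We assume that

$$d\ge C_0b^3, \tag{2}$$

where $C_0$ is sufficiently large in terms of $\kappa$. In particular, $\eta\le1$.

### 4.1. A FAMILY OF CONVEX BODIES

We start from a ball in $\mathbb R^b$ that can be flattened independently in each of the $N$ orthants. Define

$$\psi(x)=\Big(\sum_{l=1}^b x_l^{-2}\Big)^{-1},$$

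with $\psi(x)=0$ if some coordinate vanishes. This function is homogeneous of degree two. Number the open orthants $O_1,\dots,O_N$, and associate with row $j$ of $\sigma$ the function

$$F_j(x,\tau)=|x|^2+\tau^2\psi(x)\sum_{i=1}^N\sigma_{ji}\mathbf 1\{x\in O_i\}.$$

THEOREM 4.1. *For every $\sigma$, the function $F_j$ is continuously differentiable and jointly convex on $\mathbb R^b\times[0,\frac12]$.*

*Proof.* In an open orthant, put $\varphi=\sqrt\psi$ and $v_l=(\varphi/x_l)^3$. Since $\sum_l(\varphi/x_l)^2=1$, we have $|v|\le1$. Differentiation gives

$$\nabla\psi=2\varphi v,\qquad \nabla^2\psi=8vv^{\mathsf T}-6\operatorname{diag}\big((\varphi/x_l)^4\big)\succeq8vv^{\mathsf T}-6I .$$

As $\varphi\le\min_l|x_l|$, both $\psi$ and $\nabla\psi$ tend to zero at the coordinate hyperplanes. Thus $F_j$ is continuously differentiable.

The second derivative of $|x|^2+\tau^2\psi(x)$ in the direction $(\xi,\omega)$ is at least

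$$(2-6\tau^2)|\xi|^2+2\big(2\tau\langle v,\xi\rangle+\varphi\omega\big)^2\ge0 .$$

So the restriction of $F_j$ to any segment is continuously differentiable and consists of finitely many convex pieces. Such a function is convex. □

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^b$. For $s\in[0,1]$, define

$$\tau(s)=\frac{1+\eta s}{4},\qquad h(s)=1-\mathbb E\big(1+\tau(s)^2\psi(\Theta)\big)^{-b/2}.$$

The inequality of harmonic and arithmetic means gives $\psi(\Theta)\le b^{-2}$. We also have $\mathbb E\psi(\Theta)=b^{-3}$. To see this, let $g$ be a standard Gaussian vector in $\mathbb R^b$. The variables $g_l^{-2}$ are independent and strictly stable of index $1/2$, so their sum is distributed as $b^2g_1^{-2}$. Hence $b\,\mathbb E\psi(\Theta)=\mathbb E\psi(g)=b^{-2}$.

The derivatives of $h$ are

$$h'=b\tau\tau'\,\mathbb E\frac{\psi}{(1+\tau^2\psi)^{b/2+1}},\qquad h''=b\tau'^2\,\mathbb E\frac{\psi\,(1-(b+1)\tau^2\psi)}{(1+\tau^2\psi)^{b/2+2}}.$$

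Since $\frac14\le\tau\le\frac12$ and $\tau'=\eta/4$, it follows that

$$0\le h\le\frac1{8b^2},\qquad \frac{\eta}{32b^2}\le h'\le\frac{\eta}{8b^2},\qquad 0\le h''\le\frac{\eta^2}{16b^2}. \tag{3}$$

Set

$$h_0=h(0),\qquad \zeta_0=\frac1{2-h_0},\qquad \Lambda=mh'(0),\qquad \beta=\frac{2\zeta_0h'(0)}{b}.$$

By (2) and (3), we have $\beta\le1$ and

$$1000\le\Lambda\le\sqrt d,\qquad \Lambda^2\ge\frac{\kappa m}{1024\,b^2}. \tag{4}$$

Write a point of $\mathbb R^d$ as $(s,x^1,\dots,x^m,w)$, with $s\in\mathbb R$, $x^j\in\mathbb R^b$ and $w\in\mathbb R^{d-1-mb}$. Our feasible regions are

$$S_\sigma=\big\{0\le s\le1,\ \ \|w\|_\infty\le1,\ \ F_j(x^j,\tau(s))\le1+\beta s\ \text{ for } j=1,\dots,m\big\},$$

and our objective function is the first coordinate $s$.

By Theorem 4.1, $S_\sigma$ is convex. It contains the ball of radius $\frac12$ about $(\frac12,0,\dots,0)$ and lies in the concentric ball of radius $\sqrt d$. A fixed translation and dilation therefore take every $S_\sigma$ into $\mathcal K(d,2\sqrt d)$.

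THEOREM 4.2. *A membership, separation or ray call to $S_\sigma$ can be answered by reading at most $2d$ entries of $\sigma$, at most one of which equals one.*

*Proof.* Let $S_0$ be the body of the zero array. Let $E_{ji}$ consist of the points of $S_0$ with

$$x^j\in O_i\qquad\text{and}\qquad|x^j|^2+\tau(s)^2\psi(x^j)>1+\beta s .$$

Then $S_\sigma$ is obtained from $S_0$ by removing the sets $E_{ji}$ with $\sigma_{ji}=1$.

A point outside $S_0$ can be separated without reading $\sigma$. A point of $S_0$ lies in at most $m$ of the sets $E_{ji}$. Read the corresponding entries until a one is found. If there is none, the point belongs to $S_\sigma$. Otherwise, linearize the violated convex constraint at the point. This gives a separating halfspace that depends on no further entries.

A ray meets at most $b+1$ open orthants in each block, and hence at most $m(b+1)\le2d$ of the sets $E_{ji}$. Read their entries in the order in which the ray first enters them, and stop at the first one. The answer is the smaller of this entry time, if there is one, and the exit time from $S_0$. □

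### 4.2. ZEROS OF THE VOLUME

Let $\sigma\in\Sigma_k$ and $t=k/N$. We compute the volume of each block in polar coordinates, using the invariance of $\psi$ under sign changes. This shows that the section of $S_\sigma$ at height $s$ has volume proportional to $(1+\beta s)^{mb/2}(1-th(s))^m$.

Introduce the variables

$$\zeta=\frac{t}{1-th_0},\qquad z=\Lambda(\zeta_0-\zeta).$$

Divided by the volume of the section at height zero, the section at height $s$ and the level set $\{s<y\}$ have volumes

$$W(s,z)=(1+\beta s)^{mb/2}\big(1-\zeta(h(s)-h_0)\big)^m,\qquad V_y(z)=\int_0^yW(s,z)\,ds .$$

Both become polynomials in $t$ of degree at most $m$ when multiplied by $(1-th_0)^m$.

We now let $z$ range over the complex disc $\mathbb D=\{|z|\le100\}$ and regard $t$ and $\zeta$ as functions of $z$. On $\mathbb D$ we have $|\zeta|\le1$ and

$$t-\tfrac12=-\frac{z}{\Lambda(1+\zeta h_0)(1+\zeta_0h_0)},\qquad\text{so that}\qquad\frac{|z|}{2\Lambda}\le|t-\tfrac12|\le\frac{2|z|}{\Lambda}\le\frac14. \tag{5}$$

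THEOREM 4.3. *For $s\in[0,1]$ and $z\in\mathbb D$,*

$$\frac{\partial}{\partial s}\ln W(s,z)=z+O(\kappa). \tag{6}$$

*If $\kappa$ is sufficiently small, then for each $y\in[\frac12,1]$ the function $V_y$ has exactly one zero $z_y$ with $|z_y-2\pi \mathrm i/y|\le\frac1{10}$. This zero depends continuously on $y$, and*

$$|z_y|\le13,\qquad |V_{y/2}(z_y)|\ge\tfrac1{10},\qquad |W(y,z_y)|\ge\tfrac12 .$$

*Proof.* The left side of (6) equals

$$\frac{\zeta_0\Lambda}{1+\beta s}-\frac{m\zeta h'(s)}{1-\zeta(h(s)-h_0)}=(\zeta_0-\zeta)\Lambda+O\big(m\max h''+m\max h'^2\big).$$

By (3), the error term is $O(m\eta^2/b^2)=O(\kappa)$. Since $W(0,z)=1$, integration gives, uniformly on $\mathbb D$,

$$W(s,z)=e^{sz+O(\kappa)},\qquad V_y(z)=\frac{e^{yz}-1}{z}+O(\kappa).$$

In the disc $|z-2\pi \mathrm i/y|\le\frac1{10}$, the function $(e^{yz}-1)/z$ has one simple zero. On the boundary of this disc its modulus is bounded below, uniformly in $y\in[\frac12,1]$. For small $\kappa$, Rouché's theorem gives the unique zero $z_y$. Its continuity follows from uniqueness and the joint continuity of $V_y(z)$.

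On the same disc we have $|z|\le13$, $|e^{yz/2}-1|\ge1.9$ and $|e^{yz}|\ge0.9$. For small $\kappa$, these give the remaining bounds. □

We fix such a $\kappa$ from now on. Call $z\in[-100,100]$ a *grid point* if the corresponding $t$ is a multiple of $1/N$. Only grid points correspond to actual bodies. The next result carries estimates from them to the zeros $z_y$. Its first step is the use of Markov's inequality familiar from Nisan and Szegedy [12].

THEOREM 4.4. *Suppose that $H=(1-th_0)^{2m}G$ is a real polynomial in $t$ of degree at most $4dn$. Let $|G|\le a$ at the grid points and $|G|\le A$ on $\mathbb D$, where $0<a\le A$. Then*

$$|G(z_y)|\le4a^{3/4}A^{1/4}\qquad\text{for all } y\in[\tfrac12,1].$$

*Proof.* By (5), the $t$-interval corresponding to $[-100,100]$ is a union of closed intervals $I$ of length $1/d$. On each of these, Markov's inequality for polynomials gives

$$\max_I|H'|\le2d(4dn)^2\max_I|H|\le\tfrac N2\max_I|H| .$$

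Every point of $I$ is within $1/N$ of a multiple of $1/N$ in $I$. Thus $\max_I|H|$ is at most twice the maximum over these multiples. By (3), the factor $(1-th_0)^{2m}$ varies on $I$ by a ratio of at most two. Hence $|G|\le4a$ on $[-100,100]$.

In the upper half of $\mathbb D$, the harmonic measure of the semicircle seen from $z_y$ is

$$\frac2\pi\arg\frac{100+z_y}{100-z_y}\le\frac4\pi\arctan\frac{13}{100}<\frac14 .$$

The result follows from the two-constants theorem, that is, the maximum principle for $\ln|G|$ (see Ransford [14]). □

### 4.3. THE LOWER BOUND

We can now prove the main result of the paper.

THEOREM 4.5. *There is an absolute constant $C$ such that the following statements hold whenever $d\ge C\ln^3(2dn)$ and $0<\delta<1$. Membership, separation and ray calls are all allowed.*

*(i) If an $n$-call algorithm never fails and samples the uniform distribution on every $S\in\mathcal K(d,2\sqrt d)$ with error at most $\delta$, then*

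$$\ln\frac1\delta\le C\left(1+\frac{n\ln^3(2dn)}{d}\right).$$

*(ii) Let $f$ be the first coordinate. Suppose that, for every $S\in\mathcal K(d,2\sqrt d)$, an $n$-call algorithm generates the iterates $(X_1,X_2)$ of PAS with success probability at least $p>0$ and error at most $\delta$. Then*

$$\ln\frac1\delta\le C\left(1+\ln\frac1p+\frac{n\ln^3(2dn)}{d}\right).$$

*Proof.* For large $C$ the hypothesis implies (2), and we may assume that $\delta\le1/16$. Run the algorithm on the bodies $S_\sigma$, answering its calls as in Theorem 4.2.

Theorem 3.1 applies with $D=2dn$. The probability of any output event, averaged over $\Sigma_k$, is therefore a polynomial in $t$ of degree at most $2dn$. By (4) and (5), its modulus on $\mathbb D$ is at most

$$M=\exp\big(1+32n(200/\Lambda)^2\big),\qquad\text{where}\quad\ln M\le1+Cnb^3/d. \tag{7}$$

By (6), the functions $W$ and $V_y$ are bounded on $\mathbb D$ by an absolute constant. For real $z\in\mathbb D$ and $y\ge\frac14$, they are also bounded below by a positive absolute constant.

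(i) Let $P$ be the polynomial for the event that the output satisfies $s\le\frac12$. For every $\sigma\in\Sigma_k$, the target probability of this event is $V_{1/2}/V_1$. Thus

$$G=V_1P-V_{1/2}$$

has modulus at most $C\delta$ at the grid points and at most $CM$ on $\mathbb D$. Since $V_1(z_1)=0$, Theorems 4.3 and 4.4 give

$$\tfrac1{10}\le|G(z_1)|\le C\delta^{3/4}M^{1/4}.$$

Together with (7), this proves (i).

(ii) Let $Q$ be the polynomial for the event of success, regarded as a function of $z$. The point $z=0$ is the grid point $t=\frac12$, so $Q(0)\ge p$. We will show that $Q$ is small along a whole curve of zeros $z_y$.

Let $s_1,s_2$ be the objective values of the two output points. For $y\in[\frac12,\frac34]$, let $P_y$ be the polynomial for the event

$$y\le s_1\le y+\sqrt\delta,\qquad s_2\le y/2 .$$

At a grid point, the probability of this event under PAS is, by (6),

$$\int_y^{y+\sqrt\delta}\frac{W(s,z)}{V_1}\cdot\frac{V_{y/2}}{V_s}\,ds=\sqrt\delta\,\frac{W(y,z)V_{y/2}}{V_1V_y}+O(\delta).$$

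This probability is the same for all $\sigma\in\Sigma_k$, so we may average the inequality of Definition 2.1 over $\Sigma_k$. It follows that

$$G_y=\delta^{-1/2}V_1V_yP_y-W(y,\cdot)V_{y/2}\,Q$$

has modulus at most $C\delta^{1/2}$ at the grid points. On $\mathbb D$ its modulus is at most $CM\delta^{-1/2}$. Moreover, $(1-th_0)^{2m}G_y$ is a polynomial in $t$ of degree at most $2dn+2m\le4dn$. Since $V_y(z_y)=0$, Theorems 4.3 and 4.4 give

$$|Q(z_y)|\le C(\delta M)^{1/4}\qquad\text{for all }y\in[\tfrac12,\tfrac34]. \tag{8}$$

Let $J=\lceil\log_6(2M/p)\rceil$. We have $\operatorname{Im}z_{3/4}<9$ and $\operatorname{Im}z_{1/2}>12$. By continuity, the curve in (8) contains points $w_0,\dots,w_J$ with $\operatorname{Im}w_j=9+3j/J$. Let $\widetilde Q$ be the polynomial in $z$ of degree at most $J$ that interpolates $Q$ at these points. Theorem 3.2, with $r=13$ and $a=3/J$, yields

$$|\widetilde Q(0)|\le24^JC(\delta M)^{1/4}.$$

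Hermite's remainder formula gives

$$|Q(0)-\widetilde Q(0)|=\left|\frac1{2\pi \mathrm i}\oint_{|z|=100}\frac{Q(z)}{z}\prod_{j=0}^J\frac{-w_j}{z-w_j}\,dz\right|\le M\left(\frac{13}{87}\right)^{J+1}\le\frac p2 .$$

Hence $p/2\le24^JC(\delta M)^{1/4}$. Taking logarithms and using (7) proves (ii). □

COROLLARY 4.6. *There are absolute constants $c,C>0$ such that, if $d\ge C$ and $L=\ln(1/\delta)$ satisfies $C\le L\le\exp(cd^{1/3})$, then*

$$\gamma(d,\delta,2\sqrt d)\ge\frac{c\,dL}{\ln^3(dL)} .$$

*The same lower bound holds for $n$ in Theorem 4.5(ii) when $p\ge\frac12$.*

*Proof.* There is nothing to prove for an algorithm with $n\ge dL$. Otherwise $\ln(2dn)\le2\ln(dL)$, so the hypothesis of Theorem 4.5 holds when $c$ is small and $d$ is large. When $L$ is large, the additive constants in that theorem are at most $L/2$. Rearranging gives the result. □

## 5. Complexity of Pure Adaptive Search in Fixed Dimension

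Fix $d\ge2$ and $\lambda\in(0,1]$. Let $\mathcal Q(d,\lambda)$ be the class of programs (P) with $S=B$ and $f\in C^\infty(\mathbb R^d)$ such that

$$f(0)=0,\qquad\nabla f(0)=0,\qquad(2-\lambda)I\preceq\nabla^2f\preceq(2+\lambda)I .$$

These programs have a known minimizer and round level sets. A *local oracle* returns the germ of $f$ at the query point, and in particular its value and all its derivatives. Constants in this section may depend on the fixed parameters, but not on $n$ or $\delta$.

### 5.1. TWO ITERATES CANNOT BE CERTIFIED

THEOREM 5.1. *Suppose that an $n$-call algorithm with a local oracle generates the iterates $(X_1,X_2)$ of PAS with error at most $\delta$ on $\mathcal Q(d,\lambda)$. Let $p$ be its success probability for $f(x)=|x|^2$. Then, for some $c=c(d,\lambda)>0$,*

$$\delta\ge p\,\big(c\,(n+1)^{-2/(d-1)}\big)^{n+1}.$$

*In particular, error zero is impossible when $p>0$.*

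*Proof.* Put $N=n+1$. For $\rho=c_dN^{-1/(d-1)}$ with $c_d\le1$ small enough, there are unit vectors $\theta_0,\dots,\theta_N$ at pairwise distances of at least $3\rho$. Fix a smooth $g:[0,\infty)\to[0,1]$ equal to one on $[0,\frac14]$ and to zero on $[1,\infty)$. On the unit sphere, define

$$\phi_i(\theta)=a\rho^2g\big(|\theta-\theta_i|^2/\rho^2\big),\qquad i=1,\dots,N,$$

where $a\in(0,1]$ is a small constant. These functions have disjoint supports.

For $\Theta$ uniform on the sphere and $u\in[0,1]$, let

$$\epsilon(u)=1-\mathbb E\big(1+u\phi_1(\Theta)\big)^{-d/2}.$$

This function increases continuously from zero to $\epsilon_*=\epsilon(1)$, and $c\rho^{d+1}\le\epsilon_*<1/N$. We can therefore choose $u_0,\dots,u_n\in(0,1]$ such that

$$\frac1{\epsilon(u_j)}=r_j:=\frac{1+j/N}{\epsilon_*}.$$

Note that $N<r_j\le CN^{1+2/(d-1)}$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near zero and equals $u_j$ on $[\frac12 4^{-j},4^{-j}]$ for $j=0,\dots,n$. Since these intervals are geometrically spaced, we can arrange that $|r\chi'(r)|$ and $|r^2\chi''(r)|$ are bounded by an absolute constant. For $\sigma\in\{0,1\}^N$, put

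$$f_\sigma(x)=|x|^2\Big(1+\chi(|x|)\sum_{i=1}^N\sigma_i\phi_i(x/|x|)\Big).$$

For $l\le2$, the derivatives of order $l$ of $\phi_i(x/|x|)$ are $O(a\rho^{2-l}|x|^{-l})$. Hence $\nabla^2f_\sigma=2I+O(a)$, and $f_\sigma\in\mathcal Q(d,\lambda)$ for a suitable $a$ independent of $n$. The germ of $f_\sigma$ at any point depends on at most one entry of $\sigma$.

Let $A_j$ be the set of pairs $(x_1,x_2)$ with

$$\tfrac34 4^{-j}\le|x_1|\le4^{-j},\qquad\big|x_1/|x_1|-\theta_0\big|\le\rho,\qquad|x_2|\le\tfrac12|x_1| .$$

For such $x_1$ we have $f_\sigma(x_1)=|x_1|^2$. The corresponding level set has radius

$$|x_1|\Big(1+u_j\sum_i\sigma_i\phi_i(\theta)\Big)^{-1/2}$$

in direction $\theta$, because this number lies in the interval on which $\chi=u_j$. If $\sigma$ has $k$ ones, the volume of the level set is therefore $|x_1|^d(1-k/r_j)\operatorname{vol}B$. It follows that PAS assigns to $A_j$ the probability

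$$\frac{e_j}{1-k/r_j},$$

where $e_j$ does not depend on $\sigma$, and $e_j\ge c\,4^{-nd}\rho^{d-1}\ge C^{-N}$.

By Theorem 3.1(i) with $m=1$, the averaged probabilities of an output in $A_j$ and of success are polynomials $P_j(k)$ and $Q(k)$ of degree at most $n$. The polynomial

$$G_j(k)=(1-k/r_j)P_j(k)-e_jQ(k)$$

has degree at most $N$, and $|G_j(k)|\le\delta$ for $k=0,\dots,N$. Theorem 3.2 now gives

$$|Q(r_j)|=\frac{|G_j(r_j)|}{e_j}\le\frac\delta{e_j}\left(\frac{2er_j}N\right)^N\le\delta\big(CN^{2/(d-1)}\big)^N .$$

The nodes $r_0,\dots,r_n$ have spacing $1/(N\epsilon_*)$ and lie within $2/\epsilon_*$ of zero. A second application of Theorem 3.2 yields

$$p=Q(0)\le(8e)^n\max_j|Q(r_j)|,$$

and the result follows. □

### 5.2. A MATCHING IMPLEMENTATION

The bound is attained by rejection sampling from an envelope that tightens as the budget grows. The envelope is a variant of Dudley's approximation of convex bodies [4].

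THEOREM 5.2. *Fix $d\ge2$ and $R>1$, and let $0<\rho\le\frac12$. For $S\in\mathcal K(d,R)$, a set $E$ with*

$$S\subseteq E\subseteq(1+2\rho^2)S$$

*can be found deterministically with $O(\rho^{1-d}\ln^C(2/\rho))$ membership calls.*

*Proof.* Choose a $\rho$-net of $O(\rho^{1-d})$ points on the sphere of radius $2R$. A convex function can be minimized approximately over a body with known inner and outer balls, deterministically, with a number of membership calls polynomial in the number of digits of accuracy (Grötschel, Lovász and Schrijver [7], Theorem 4.3.13). For each net point $v$, use this to find $D_v$ with

$$\operatorname{dist}(v,S)-\rho^2\le D_v\le\operatorname{dist}(v,S).$$

Let $E$ consist of the points $x\in RB$ with $|x-v|\ge D_v$ for all net points $v$. Then $S\subseteq E$.

Suppose that $x\in RB$ has distance $\Delta>2\rho^2$ from $S$. Let $\nu$ be the unit vector pointing from the nearest point of $S$ to $x$. The ray from $x$ in direction $\nu$ meets the sphere of radius $2R$ within distance $\rho$ of a net point $v$. Put $\ell=\langle v-x,\nu\rangle$, so that $\ell\ge R-\rho\ge\frac12$. Then

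$$|v-x|\le\sqrt{\ell^2+\rho^2}\le\ell+\rho^2<\ell+\Delta-\rho^2\le D_v ,$$

and $x\notin E$. Thus $E\subseteq S+2\rho^2B\subseteq(1+2\rho^2)S$. □

For a program in $\mathcal Q(d,\lambda)$ and a value $y=f(x)>0$ with $x\in B$, the set $S_y=B\cap\{f\le y\}$ satisfies

$$\sqrt{\frac{2y}{2+\lambda}}\;B\subseteq S_y\subseteq\sqrt{\frac{2y}{2-\lambda}}\;B. \tag{9}$$

After rescaling, Theorem 5.2 therefore applies to $S_y$ with $R=\sqrt3$. This leads to the following algorithm.

**Envelope PAS**

**Step 0.** Draw $x_1$ uniformly from $B$ and set $k=1$.

**Step 1.** Evaluate $y=f(x_k)$ and construct the envelope $E$ of $S_y$.

**Step 2.** Draw uniform points from $E$ until one lies in $S_y$, and call it $x_{k+1}$.

**Step 3.** Increase $k$ by one. If $k<K$, go to Step 1.

Drawing from $E$ needs no oracle calls, and testing a candidate needs one evaluation of $f$.

THEOREM 5.3. *Fix $d\ge2$, $R>1$, $\lambda\in(0,1]$, $K\ge2$ and $p\in(0,1]$. Let $\Gamma(\delta)$ be the least $n$ for which an $n$-call algorithm generates $(X_1,\dots,X_K)$ on $\mathcal Q(d,\lambda)$ with success probability at least $p$ and error at most $\delta$. Then, as $\delta\to0$,*

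$$\Gamma(\delta)\sim\gamma(d,\delta,R)\sim\frac{d-1}2\cdot\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .$$

*The formula for $\Gamma$ holds with a local oracle and also with function values alone. The formula for $\gamma$ also holds with membership calls alone.*

*Proof.* Apply Theorem 5.1 to the first two iterates. It shows that $n=\Gamma(\delta)$ tends to infinity and satisfies

$$\ln\frac1\delta\le\Big(\frac2{d-1}+o(1)\Big)n\ln n. \tag{10}$$

To treat $\gamma$, choose $\lambda'\in(0,1]$ with $(2+\lambda')/(2-\lambda')\le R^2$. By (9), a sampler for $\mathcal K(d,R)$ generates $X_2$ from $X_1$ on $\mathcal Q(d,\lambda')$ after one evaluation of $f$. Each of its separation calls can be answered from the value and gradient of $f$ at the query point. Hence (10) also holds for $n=\gamma(d,\delta,R)$.

Conversely, fix $\xi\in(0,1)$ and run Envelope PAS with $\rho=n^{-(1-\xi)/(d-1)}$. Without a budget, its output has exactly the distribution of PAS. If it needs more than $n$ calls, stop it and return arbitrary points. The error is at most the probability that this happens.

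All executions of Step 1 together use $o(n)$ calls, which leaves $n'=n-o(n)$ trials for Step 2. Given the past, each trial is rejected with probability at most $1-(1+2\rho^2)^{-d}\le2d\rho^2$. The budget is exceeded only if at least $n'-K$ of the first $n'$ trials are rejected. This has probability at most

$$\binom{n'}{K}(2d\rho^2)^{n'-K}=\exp\left(-\Big(\frac{2(1-\xi)}{d-1}+o(1)\Big)n\ln n\right).$$

The same argument, with a single envelope, applies to sampling a body in $\mathcal K(d,R)$.

Since $\xi$ is arbitrary, both optimal budgets satisfy $n\ln n\sim\frac{d-1}2\ln(1/\delta)$. Inverting this relation completes the proof. □

## 6. Concluding Remarks

Our results limit what a better sampler can contribute to the bound $K\cdot\gamma$ in Theorem 4.1 of [15]. For failure probability $\alpha$, that theorem requires $\delta\le\alpha/(2K)$, so that $\delta\le1/d$ whenever $K\ge d$. For large $d$, Corollary 4.6 then shows that the bound is $\Omega(Kd/\ln^2d)$ for every sampler that handles $\mathcal K(d,2\sqrt d)$. In the fixed-dimensional setting of Theorem 5.3, the factor $K$ can be removed as $\delta\to0$, while the factor $\gamma$ cannot be reduced even by a constant.

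Theorem 5.1 shows that the exactness supplied by the coupling of [15] cannot be recognized within a bounded number of calls, already for two iterates. The optimization guarantee of [15] does not require such recognition. Our bounds concern the worst-case cost of reproducing a distribution. They do not bound its expected cost, or the cost of solving (P) by other methods.

We do not know whether Corollary 4.6 is tight in high dimensions. With a separation oracle, it would be interesting to decide whether, after a polynomial initial cost, each additional digit of precision can be obtained with a nearly linear number of calls.
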